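# Short simplex paths for linear programs with an embedded network matrix

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network matrix; Side constraints; Simplex method; Diameter of polyhedra

## Abstract

We study how an embedded network affects the number of pivots needed to solve a linear program. Consider a standard-form program with $m$ equations and a finite optimum. Suppose that all but $k$ equations form a pure or generalized network. We show that every feasible basis is joined to an optimal one by at most $m^{24}k^{O(\log k)}$ primal simplex pivots, whatever the numerical data. Up to a polynomial factor, the worst case is at most that of general programs with $O(k)$ equations. For rational data, a sequence of $m^{24}k^{O(\sqrt k)}$ pivots can be computed in polynomial time per pivot, without extracting the network. When $k$ arbitrary columns are also allowed, we bound the diameter, with no monotonicity requirement, by $2^{O(k)}n^{O(1)}$, where $n$ is the number of variables. We also prove a coarse form of the Kalai–Kleitman theorem. It gives improving paths of length $(rd)^{O(\log r)}$ in simple $d$-polyhedra whose $j$-faces have at most $rj$ facets.

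## 1. Introduction

Many linear programs consist of a large network together with a few other constraints. We call a real matrix $N$ a *generalized network matrix* if each of its columns has at most two non-zero entries. Network matrices and reflected network matrices, in the sense of Figueiredo, Labbé and de Souza [9], are special cases. We consider programs

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank. Program (1) is a *network with $k$ side constraints* if deleting at most $k$ rows of $A$ leaves a generalized network matrix. The deleted rows are arbitrary, and so are $b$ and $c$. We assume $k\ge2$ throughout.

Making $k$ small is the purpose of network extraction. Heuristics for this task are given in [1,4,12], and an exact method is given in [9]. The extracted structure is then used by specialized versions of the simplex method [5,16], in which it makes each pivot cheaper. Here we ask whether it also limits the number of pivots that are needed.

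For pure networks without side constraints, there is a polynomial primal simplex method [18], and the Hirsch bound holds [3]. Polynomial diameter bounds extend to totally unimodular matrices [7] and to matrices with small subdeterminants [2,6]. A single side constraint with large coefficients defeats these bounds. For general polyhedra, there is the quasi-polynomial bound of Kalai and Kleitman [14], refined in [20,22]. Natura [17] obtained a polynomial bound for circuit walks, which need not follow edges. A recent preprint [23] presents a strongly polynomial algorithm for linear programming, but an operation count does not bound the length of edge paths.

The closest earlier work is that of Kalai [13]. He proved that, for fixed $r$, simple polytopes whose $j$-faces have at most $rj$ facets have improving paths of polynomial length. His counting argument gives an exponent of order $r\log r$. By Corollary 2.2 below, networks with side constraints satisfy this condition with $r=O(k)$, which leads to the bound $m^{O(k\log k)}$.

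In this work, we remove $k$ from the exponent of $m$. For networks with $k$ side constraints and a finite optimum, we prove that $m^{24}k^{O(\log k)}$ pivots suffice. This is polynomial for $k$ as large as $2^{O(\sqrt{\log m})}$. The proof uses Kalai's recursion, together with the observation that side constraints increase the number of facets of a face only additively.

We then go beyond that recursion in three directions. First, we lower the exponent in Kalai's theorem from $O(r\log r)$ to $O(\log r)$. Second, we bound the diameter in the presence of side variables, where even two-dimensional faces can have arbitrarily many facets. Third, we compute short pivot sequences efficiently for rational data, with the weaker factor $k^{O(\sqrt k)}$.

We use the following notation. All polyhedra are pointed, and logarithms are to base 2. The submatrix of $A$ with columns in $J$ is $A_J$. A *pivot* brings a variable with strictly negative reduced cost into the basis and removes a variable attaining the minimum ratio. It may be degenerate. An edge path is *improving* if $c^Tx$ strictly decreases along each edge. The *height* $h(G)$ of a polyhedron $G$, on which the objective is bounded below, is the least $h$ such that every vertex is joined to an optimal vertex of $G$ by an improving path with at most $h$ edges. Let $H(k)$ be the least number of pivots that always suffices to reach an optimal basis from a feasible one, over all programs (1) with at most $k$ rows and a finite optimum. Let $\Delta(d,n)$ be the largest diameter of a polyhedron of dimension at most $d$ with at most $n$ facets. Standard polyhedral facts can be found in [19].

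Section 2 counts the facets of faces, and Section 3 derives the bound on pivots. Section 4 treats general polyhedra whose faces have few facets. Side variables are the subject of Section 5, and the algorithm is given in Section 6. Section 7 discusses what remains open.

## 2. Network matrices and faces

Inequalities and upper bounds fit into form (1). A slack column has one non-zero entry. For a bound $x_e\le u_e$, add the equation $x_e+s_e=u_e$. If $x_e$ occurs in two network rows, replace it by $u_e-s_e$ in one of them. Neither operation increases $k$.

The only property of networks that we need is the following form of series reduction.

**Lemma 2.1.** *Let $N$ be a generalized network matrix with $\dim\ker N=D$. The coordinate functions that do not vanish identically on $\ker N$ fall into at most $3D$ classes of functions proportional on $\ker N$.*

**Proof.** Apply the following operations as long as possible.

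- Delete a zero row.
- If a row has exactly one non-zero entry, the corresponding coordinate vanishes on the kernel. Delete the row and that column.
- If a row has exactly two non-zero entries, it states that $x_f=\alpha x_e$ with $\alpha\ne0$. Replace columns $N_e$ and $N_f$ by $N_e+\alpha N_f$, and delete the row.

Each operation preserves the dimension of the kernel and the number of classes. It also leaves at most two non-zero entries in each column. The final matrix, of size $m'\times n'$, has at least three non-zero entries in each row. Hence $3m'\le2n'$ and $D\ge n'-m'\ge n'/3$. □

**Corollary 2.2.** *In a network with $k$ side constraints, every $d$-dimensional face of the feasible region has at most $6(d+k)$ facets.*

**Proof.** Let $J$ be the set of variables that are not identically zero on the face. Then $d=\dim\ker A_J$, so $\dim\ker N_J\le d+k$. Every facet is defined by an inequality $x_e\ge0$ with $x_e$ non-constant on the face. Variables in the same class of Lemma 2.1 define parallel hyperplanes. Each class therefore gives at most two facets. □

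We remove degeneracy by the usual lexicographic perturb. Given a feasible basis $B$, replace $b$ by $b+A_B(\varepsilon,\varepsilon^2,\ldots,\varepsilon^m)^T$ for a small $\varepsilon>0$. For rational data, $\varepsilon$ can be chosen of polynomial size. The new program is non-degenerate, and its feasible region $P$ is simple. The basis $B$ is feasible for it, and all its feasible bases are feasible for (1).

Reduced costs and the recession cone do not change. Consequently, an improving path to an optimal vertex of $P$ is a sequence of pivots for (1) that ends in an optimal basis. Corollary 2.2 applies to $P$.

## 3. A bound on the number of pivots

Consider a simple polyhedron $G$ of dimension $d\ge1$ with $f$ facets, and set

$$\tau=\frac{3d^2}{4f}. \tag{2}$$

Two vertices are *close* if they share more than $\tau$ facets of $G$. Equivalently, they lie in a common face of dimension less than $d-\tau$. Every vertex is close to itself.

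The next standard estimate limits the size of a set of vertices in which no two are close.

**Lemma 3.1.** *If $s$ subsets of size $d$ of an $f$-element set have pairwise intersections of size at most $\tau$, then $s\le4f/d-3$.*

**Proof.** Let $a_e$ count the sets containing element $e$. By the Cauchy–Schwarz inequality,

$$(sd)^2/f\le\sum_e a_e^2\le sd+s(s-1)\tau .$$

Thus $s(d^2/f-\tau)\le d-\tau$. Substituting (2) gives the result. □

For a face as in Corollary 2.2 with $d\ge30k$, we have $f\le6.2d$. In that case,

$$s\le21\qquad\text{and}\qquad d-\tau\le0.88\,d. \tag{3}$$

**Theorem 3.2** (*Side constraints*). *Let (1) be a network with $k$ side constraints and a finite optimum. From every feasible basis, an optimal basis can be reached in at most*

$$(1+m/k)^{24}\,\bigl(H(156k)+1\bigr)\ \le\ m^{24}k^{O(\log k)}$$

*pivots.*

**Proof.** We work in the perturbed polyhedron $P$. For real $D\ge0$, let $p(D)$ be one plus the largest height of a face of dimension at most $D$.

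Take a face $G$ of dimension $d>30k$ and a vertex $z_1$ of $G$. Given $z_i$, consider the faces of $G$ that contain $z_i$ and have dimension less than $d-\tau$. Choose one, $G_i$, with least optimal value. Follow a shortest improving path from $z_i$ to an optimal vertex of $G_i$. If this vertex is not optimal in $G$, follow an improving edge of $G$ and call its other end $z_{i+1}$.

For $j>i$, the vertex $z_j$ is strictly better than every vertex close to $z_i$. Hence no two of the vertices $z_i$ are close. By (3), there are at most 21 phases. Each uses at most $p(0.88d)$ edges, and the last has no additional edge. Therefore

$$p(D)\le\max\{p(30k),\ 21\,p(0.88D)\}\qquad(D>30k). \tag{4}$$

Since $21\cdot0.88^{24}<1$ and $0.88\cdot30>26$, induction gives

$$p(D)\le\max\{1,(D/(26k))^{24}\}\,p(30k).$$

A face of dimension $d\le30k$ with $f$ facets is affinely equivalent to the feasible region of a non-degenerate program with $f-d\le5d+6k\le156k$ equations. Thus $p(30k)\le H(156k)+1$.

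The initial vertex and an optimal vertex together use at most $2m$ variables. They lie in a face of dimension at most $m$, which proves the first bound. The same restriction to $2k$ variables, combined with the monotone Kalai–Kleitman bound, gives $H(k)\le k^{O(\log k)}$. That bound is also the case $j=1$ of Theorem 4.1 below. □

**Remark 3.3.** Every program with $k$ equations is a network with $k$ side constraints. The worst case in Theorem 3.2 is therefore at least $H(k)$. In particular, a bound polynomial in both $m$ and $k$ exists if and only if $H$ is polynomially bounded.

For a $\{-1,0,+1\}$-matrix $A$, let $\nu(A)$ be the number of rows of a maximum embedded reflected network, the quantity computed in [9]. Theorem 3.2 applies with $k=\max\{2,m-\nu(A)\}$.

## 4. On polyhedra whose faces have few facets

If a face has $rd$ facets, the recursion of Section 3 uses $O(r)$ phases and reduces the dimension only by a factor $1-\Omega(1/r)$. We now reduce it by a factor $r$, at cost $r^{O(\log r)}$.

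The argument follows the halving scheme of [14]. It works with blocks of facets, and it allows vertices to have some facets outside the set being halved. As a result, its cost depends only on the ratio $n/j$ below.

**Theorem 4.1** (*Coarse Kalai–Kleitman bound*). *Let $P$ be a simple polyhedron with $n$ facets and an objective bounded below. For real $1\le j\le n$, let $h_j$ be the largest height of a face of dimension at most $j$. With $L=\lceil\log(2n/j)\rceil$, we have*

$$h(P)+1\le\bigl(20L^2n^2/j^2\bigr)^{L}(h_j+1).$$

**Proof.** Put

$$\delta=\frac{j}{2L},\qquad\gamma=\frac{\delta^2}{n},\qquad u_i=\frac{n}{2^i}\quad(0\le i\le L).$$

For a vertex $z$ of a face $G$, let $Z_G(z)$ be the set of facets of $P$ that contain $z$ but not $G$. Its size is $\dim G$. Given a set $U$ of facets, call $z$ an *$(i,U)$-exit* of $G$ if

$$z\text{ is optimal in }G\qquad\text{or}\qquad|Z_G(z)\setminus U|>i\delta .$$

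Define $E_i(D)$ as the least integer with the following property. Whenever $\dim G\le D$ and $|U|\le u_i$, every vertex of $G$ is joined to an $(i,U)$-exit by an improving path in $G$ with at most $E_i(D)$ vertices. Taking $U$ to be the set of all facets shows that $h(P)+1\le E_0(n)$.

If $\dim G\le j$, then $h_j+1$ vertices suffice for every $i$. If $\dim G>j$ and $|U|\le u_L\le j/2$, then every vertex is an $(L,U)$-exit. Thus $E_L(n)\le h_j+1$.

We claim that, for $i<L$ and $D>j$,

$$E_i(D)\le E_i(D-\gamma)+2E_{i+1}(D). \tag{5}$$

Fix $G$, $U$ and a starting vertex $v$. We may assume $\dim G>D-\gamma$. Since $\gamma\le\delta\le j/2$, this gives $\dim G>\gamma$. In what follows, we stop as soon as we reach an $(i,U)$-exit.

*Constructing blocks.* Start with $W=\emptyset$. While $|W|\le u_{i+1}$, take a path from $v$, with at most $E_{i+1}(D)$ vertices, to an $(i+1,W)$-exit $z$. Since $z$ is not an $(i,U)$-exit,

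$$|Z_G(z)\setminus W|>(i+1)\delta\qquad\text{and}\qquad|Z_G(z)\setminus U|\le i\delta .$$

Hence the block $(Z_G(z)\cap U)\setminus W$ has more than $\delta$ elements. Add it to $W$ and mark $z$. At the end, $W\subseteq U$ is a disjoint union of at most $n/\delta$ blocks, and $|U\setminus W|\le u_{i+1}$.

*Moving in a smaller face.* Consider the faces of $G$ that contain a marked vertex and have dimension less than $\dim G-\gamma$. Choose one, $G'$, with least optimal value. Go from $v$ to a marked vertex of $G'$. Continue to an $(i,U)$-exit of $G'$ along a path with at most $E_i(D-\gamma)$ vertices.

We have $Z_{G'}(z)\subseteq Z_G(z)$ for each vertex $z$ of $G'$. So, unless we have stopped, the vertex reached is optimal in $G'$ but not in $G$. Follow an improving edge of $G$ to a vertex $v'$.

*Discarding the blocks.* From $v'$, go to an $(i+1,U\setminus W)$-exit $z'$ of $G$, along a path with at most $E_{i+1}(D)$ vertices. The vertex $z'$ is strictly better than the optimum of $G'$. By the choice of $G'$, it shares at most $\gamma$ facets of $G$ with each marked vertex. Thus

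$$|Z_G(z')\cap W|\le(n/\delta)\gamma=\delta .$$

It follows that $z'$ is an $(i,U)$-exit. This proves (5).

Iterating (5) until the dimension is at most $j$ gives

$$E_i(n)\le h_j+1+2\lceil n/\gamma\rceil E_{i+1}(n).$$

Hence $E_0(n)\le(2\lceil n/\gamma\rceil+1)^L(h_j+1)$. Finally, $2\lceil n/\gamma\rceil+1\le5n/\gamma=20L^2n^2/j^2$. □

**Corollary 4.2.** *Let $r,k\ge2$. Let $P$ be a simple polyhedron of dimension $d\ge1$ in which every $e$-dimensional face has at most $r(e+k)$ facets. For every objective bounded below,*

$$h(P)\le(rd)^{O(\log r)}\,k^{O(\log k)} .$$

**Proof.** Apply Theorem 4.1 to a face of dimension $e>k$, with $j=\max\{k,e/r\}$. The ratio of its number of facets to $j$ is at most $2r^2$, so the factor incurred is $r^{O(\log r)}$. After at most $1+\log d/\log r$ applications, the dimension is at most $k$.

The remaining faces have at most $2rk$ facets. Theorem 4.1 with $j=1$ bounds their height by $(rk)^{O(\log(rk))}\le r^{O(\log r)}k^{O(\log k)}$. □

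The case $k=2$ is the announced improvement of Kalai's theorem. The corollary also applies to other embedded structures.

**Corollary 4.3.** *Suppose that (1) has a finite optimum and that deleting at most $k$ rows of $A$ leaves a matrix $N$. From every feasible basis, an optimal basis can be reached in*

(a) *$m^{O_t(1)}k^{O(\log k)}$ pivots, if $N$ is totally unimodular and its column matroid has no $M^*(K_t)$-minor;*

(b) *$(tm)^{O(\log t)}k^{O(\log k)}$ pivots, if $\ker N$ is the space of potential differences of a directed graph with no $K_t$-minor.*

**Proof.** The coordinate functions on $\ker N_J$ represent a minor of the dual of the column matroid of $N$. In case (a), this minor is binary and has no $M(K_t)$-minor. Geelen and Whittle [11] showed that such a matroid of rank $D$ has $O_t(D)$ parallel classes.

In case (b), it is the cycle matroid of a graph with no $K_t$-minor. Simple graphs of this kind have average degree $O(t\sqrt{\log t})$ [21], so there are $O(t\sqrt{\log t}\,D)$ classes.

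Use these bounds in place of Lemma 2.1 in the proof of Corollary 2.2. Then perturb, restrict to a face of dimension at most $m$ as before, and apply Corollary 4.2. □

## 5. Side variables

A *side variable* is an arbitrary column added to the matrix. We allow more generally

$$A=N+R,\qquad\operatorname{rank}R\le k, \tag{6}$$

where $N$ is a generalized network matrix. This covers any combination of $k$ side constraints and side variables.

Corollary 2.2 now fails. An identity matrix with two additional columns can describe a polygon with any number of sides. We recover a facet bound by forcing $Rx$ to stay on a suitably short segment.

**Theorem 5.1** (*Side constraints and side variables*). *If $A$ satisfies (6), then $P=\{x\ge0:Ax=b\}$ has diameter at most*

$$(1+n/k)^{90}\,\Delta(100k,n).$$

*In particular, its diameter is at most $2^{O(k)}n^{O(1)}$ and at most $n^{O(\log k)}$.*

Call $p\in P$ an *anchor* if it is a vertex of $\{x\in P:Rx=Rp\}$. Every vertex of $P$ is an anchor. For anchors $p,q$, let $J$ be the union of their supports, and let $G(p,q)$ be the smallest face of $P$ containing them. Define

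$$Q(p,q)=\{x\in G(p,q):Rx\in[Rp,Rq]\}.$$

Both $p$ and $q$ are vertices of $Q(p,q)$, and every vertex of $Q(p,q)$ is an anchor.

Moreover, an $e$-dimensional face $F$ of $Q(p,q)$ lies in a face of $P$ of dimension at most $e+k$. To see this, take $z$ in the relative interior of $F$, and let $G'$ be the smallest face of $P$ containing $z$. Then $F\subseteq G'$. The set $\{x\in G':Rx=Rz\}$ lies in $Q(p,q)$ and has $z$ in its relative interior. It is therefore contained in $F$, and its dimension is at least $\dim G'-k$.

We say that the pair $(p,q)$ has *order $D$* if $\dim G(p,q)\le D$ and there is a set $I\subseteq J$, with $|I|\le9D$, such that

$$Q(p,q)=\{x:\operatorname{supp}x\subseteq J,\ Ax=b,\ Rx\in[Rp,Rq],\ x_I\ge0\}. \tag{7}$$

If (7) holds and $p',q'\in Q(p,q)$ are anchors whose supports have union $J'$, then (7) holds for $(p',q')$ with $I\cap J'$.

**Lemma 5.2.** *If $D\ge100k$, every pair of anchors of order $D$ is joined by a chain of at most 650 pairs of anchors of order $0.93D$.*

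**Proof.** We first reduce the number of inequalities. The points satisfying the first three conditions in (7) are exactly those of the form

$$x=p+t(q-p)+g,\qquad t\in[0,1],\quad g\in\ker N_J\cap\ker R_J .$$

Since $\dim\ker A_J\le D$, we have $\dim\ker N_J\le D+k$. Coordinates that vanish on $\ker N_J$ are automatically non-negative at such points. By Lemma 2.1, the others form at most $3(D+k)$ classes.

Within a class, $x_e=\alpha_e\xi(g)+\ell_e(t)$, where $\xi$ is a common linear function, $\alpha_e\ne0$ and $\ell_e$ is affine. The inequalities of this class indexed by $I$ bound $\xi(g)$ from below by a maximum of affine functions of $t$, and from above by a minimum of such functions. Over all classes, there are at most $6(D+k)$ such envelopes. Together they have at most $|I|\le9D$ breakpoints.

Split $[0,1]$ into at most ten intervals, each having at most $D$ breakpoints in its interior, counted with multiplicity. On each interval, all but $7D+6k$ of the inequalities are redundant. At each splitting value $t$, choose a vertex of the non-empty polyhedron

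$$\{x\in G(p,q):Rx=(1-t)Rp+tRq\}.$$

These vertices are anchors. Together with $p$ and $q$, they give a chain of at most ten pairs.

Next we reduce the dimension. Take one of these pairs $(p',q')$, and let $Q=Q(p',q')$ have dimension $d\le D$. It has a description (7) with at most $7D+6k$ non-negativity constraints. Hence it has $f\le7D+6k+2\le8D$ facets. Since $8D\le9(0.93D)$, every pair of anchors in $Q$ meets the requirement on $I$ for order $0.93D$.

If $d\le0.9D$, then $\dim G(p',q')\le d+k\le0.93D$, and the pair needs no further subdivision.

Otherwise $f<9d$. At each vertex of $Q$, fix $d$ incident facets with independent normals. Call two vertices close if their chosen sets share more than $\tau$ facets, with $\tau$ as in (2). Take any edge path in $Q$ from $p'$ to $q'$, and put $z_1=p'$. Let $v_i$ be the last vertex on the path that is close to $z_i$. If $v_i\ne q'$, let $z_{i+1}$ be its successor.

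No two of the $z_i$ are close, so by Lemma 3.1 there are at most 33 of them. Thus the sequence $z_1,v_1,z_2,v_2,\ldots,q'$ has at most 65 consecutive pairs. Each pair lies in an edge of $Q$ or in a face of $Q$ of dimension less than $d-\tau\le11D/12$. It therefore lies in a face of $P$ of dimension at most $11D/12+k\le0.93D$. □

**Proof of Theorem 5.1.** Any two vertices of $P$ form a pair of order $n$. Apply Lemma 5.2 repeatedly until the order is less than $100k$. Since $650\cdot0.93^{90}<1$, this produces at most

$$\max\{1,\ 650(n/(100k))^{90}\}\le(1+n/k)^{90}$$

pairs. Their faces $G(p,q)$ have dimension at most $100k$. Consecutive faces intersect, so they share a vertex of $P$. Joining paths inside these faces proves the first assertion. The others follow from $\Delta(d,n)\le2^dn$ [8,15] and $\Delta(d,n)\le n^{\log d+2}$ [14]. □

Every $k$-dimensional polyhedron with $n$ facets has a standard-form description by an identity matrix and $k$ further columns. The worst case in Theorem 5.1 is therefore at least $\Delta(k,n)$.

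## 6. A pivoting algorithm

The proof of Theorem 3.2 chooses among exponentially many faces. We avoid this by using bisection along the parametric path of Gass and Saaty [10]. That path may be exponentially long, but we inspect only a few of its vertices.

**Theorem 6.1.** *Let (1) be a network with $k$ side constraints, with rational data and a finite optimum. Given a feasible basis, a deterministic algorithm finds a sequence of at most $m^{24}k^{O(\sqrt k)}$ pivots leading to an optimal basis. Its running time is at most one plus the number of pivots, times a polynomial in the input size. It needs neither $k$ nor the set of network rows.*

### 6.1. The parametric objective

Let $B$ be the given basis, $P$ the perturbed polyhedron, and $v$ its initial vertex. Scale $A$ and $c$ to be integral. Edge directions of $P$ are circuits of $A$, so they can be represented by integer vectors of polynomial size.

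Set $w_e=0$ for $e\in B$ and $w_e=\eta^e$ otherwise, where $\eta>0$. Then $v$ is the unique minimizer of $w$ on $P$. Every non-zero vector of $\ker A$ has a non-zero coordinate outside $B$. We can therefore choose $\eta$ of polynomial size so that $w$ is non-zero on every edge direction, and on every non-zero vector

$$(c^Tg')g-(c^Tg)g' \tag{8}$$

formed from edge directions $g,g'$.

For $t>0$, the objective $c+tw$ is bounded below on $P$. It cannot vanish on two independent edge directions $g,g'$. Otherwise $c^Tg\ne0$, the vector (8) would be non-zero, and both $c$ and $w$ would vanish on it. Thus its set of minimizers on any face has dimension at most one.

Choose $\ell$, polynomially bounded, so that all positive numbers $-c^Tg/w^Tg$ have numerator and denominator less than $2^\ell$. Let $t_0>t_1>\cdots>t_M$ be the odd multiples of $2^{-2\ell-1}$ in $(0,2^\ell+1)$. This grid avoids those numbers, separates them, and extends beyond them on both sides.

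For each face $G$, the objective $c+t_iw$ has a unique minimizer $x_G(i)$, which is computable in polynomial time. We have $x_P(0)=v$, and $x_P(M)$ minimizes $c$.

The vertices $x_G(i)$ and $x_G(i+1)$ are equal or adjacent. If they are adjacent, put $g=x_G(i+1)-x_G(i)$. Then

$$(c+t_iw)^Tg>0>(c+t_{i+1}w)^Tg .$$

Hence $w^Tg>0$ and $c^Tg<0$, so the edge is improving.

### 6.2. The recursion

The procedure Connect$(G,i,j)$, for $i\le j$, returns an improving path from $p=x_G(i)$ to $q=x_G(j)$. We call it on $(P,0,M)$.

1. If $p=q$, return the trivial path. Otherwise replace $G$ by the smallest face containing $p$ and $q$. They remain the minimizers for indices $i$ and $j$. Compute the dimension and the number of facets of $G$ by linear programming, and define closeness by (2).
2. Make $p$ the first *checkpoint*, with index $i$.
3. While $q$ is close to no checkpoint, bisect between the index of the latest checkpoint and $j$. This finds an index $a$ such that $x_G(a)$ is close to some checkpoint $z$, while $x_G(a+1)$ is close to none. Make $x_G(a+1)$ a checkpoint, with index $a+1$ and parent $z$.
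4. Choose a checkpoint close to $q$, and follow parents back to $p$. For each link of this chain, recursively connect the parent to the corresponding vertex $x_G(a)$, and append the edge to $x_G(a+1)$. Finally, recursively connect the chosen checkpoint to $q$.

**Proof of Theorem 6.1.** Every recursive call respects the order of the indices, so the output is an improving path. No two checkpoints are close. A call on a face of dimension $d$ with $f$ facets therefore makes at most $4f/d-3$ recursive calls. Their endpoints lie in faces of dimension less than $d-\tau$.

Consequently, one plus the length of the output satisfies recurrence (4). It remains to consider faces of dimension at most $30k$. These have at most $f_0=186k$ facets, so the branching factor is at most $4f_0$.

If a call of dimension $d$ makes a call of dimension $d'\ge1$, then

$$\frac1{d'}\ge\frac1d+\frac3{4f_0}.$$

After $O(\sqrt{f_0})$ levels, the dimension is at most $\sqrt{f_0}$. It decreases at every level, so the total depth is $O(\sqrt k)$. These calls return paths of length $k^{O(\sqrt k)}$; compare the subexponential bound in [13]. The first call has dimension at most $m$, which gives the stated number of pivots.

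Apart from its recursive calls, each call takes polynomial time, because $\log M$ is polynomially bounded. If $p\ne q$, then $p$ and $q$ share no facet of $G$ after Step 1. Such a call contributes at least one edge of its own in Step 4. The total number of calls is therefore at most twice the length of the output, plus one. □

## 7. Concluding remarks

An embedded network guarantees the existence of short simplex paths. The network rows contribute a fixed polynomial factor, and the remaining factor depends only on the number of other rows. The exponents 24 and 90 have not been optimized. We make no claim about the usual pivot rules, and the algorithm of Section 6 solves auxiliary linear programs, so it is not intended as a practical solver.

We leave three questions open. Can the factor $k^{O(\sqrt k)}$ in Theorem 6.1 be reduced to the factor $k^{O(\log k)}$ of Theorem 3.2? Does Theorem 5.1 have a version for improving paths? Can the excluded minor in Corollary 4.3(a) be dropped? The last question requires a different argument, since a $d$-dimensional face of a totally unimodular system can have $\Theta(d^2)$ facets.
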